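# Weak Capacities of Rough Phase-Space Domains for the Third-Order Langevin Diffusion: Stability under a Cusp Condition and a Kakeya-Type Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Li, Wang and Zhu (arXiv:2607.19752) obtained the weak equilibrium measure and weak capacity of a phase-space ball for the third-order Langevin diffusion as limits under elliptic regularization. We ask how rough the ball may become before these limits cease to exist. We work in a bounded domain, at fixed temperature, with a smooth potential and in any dimension. We prove convergence of the committors, equilibrium measures and capacities, together with the capacity–hitting identity, for Lipschitz domains and for domains that are Hölder, with any exponent, in position–velocity–acceleration coordinates. Continuity of the boundary is not enough. For every $\nu<1/3$, an arbitrarily small deformation of the ball, with boundary modulus of continuity $C\exp(-(\log 1/t)^\nu)$, has regularized capacities that do not converge. The positive result follows from a Nikodym-type maximal inequality, and the counterexample from a branching arrangement of Perron trees.

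**Keywords:** weak capacity; third-order Langevin diffusion; elliptic regularization; Hölder domain; Nikodym set.

**2020 Mathematics Subject Classification:** Primary 60J45; Secondary 35H10, 42B25, 60J60.

## 1. Introduction

Langevin algorithms sample a density proportional to $e^{-U/\varepsilon}$ by simulating a diffusion. In the overdamped diffusion the noise acts on the position $\theta$, and in the underdamped diffusion it acts on a velocity $p$. The *third-order Langevin diffusion* of Mou et al. [15] moves it to a further variable $r$. We consider this process together with the regularization introduced in [8]:

$$
\begin{aligned}
d\theta_t&=\varsigma p_t\,dt-\delta\nabla U(\theta_t)\,dt+\sqrt{2\varepsilon\delta}\,dW^\theta_t,\\
dp_t&=\varsigma\big(\gamma r_t-L^{-1}\nabla U(\theta_t)\big)\,dt-\delta Lp_t\,dt+\sqrt{2\varepsilon\delta}\,dW^p_t,\\
dr_t&=-\varsigma\gamma p_t\,dt-\gamma r_t\,dt+\sqrt{2\gamma\varepsilon/L}\,dW^r_t .
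\end{aligned}\tag{1.1}
$$

Here $\gamma,L,\varepsilon>0$ are fixed, $0\le\delta\le1$, and $W^\theta,W^p,W^r$ are independent Brownian motions in $\mathbb R^d$. The sign $\varsigma=1$ gives the forward process $Z^\delta$, with generator $\mathcal L_\delta$. The sign $\varsigma=-1$ gives its adjoint with respect to the invariant probability measure

$$\pi(dz)\propto\exp\big(-(U(\theta)+\tfrac L2|p|^2+\tfrac L2|r|^2)/\varepsilon\big)\,dz .$$

The third-order diffusion is $Z=Z^0$.

For $\delta>0$ the process is elliptic, so a set $A$ has a classical equilibrium measure and capacity. He, Li, Wang and Zhu [8] proved that these converge as $\delta\downarrow0$ when all the sets involved are balls. The limits satisfy a capacity–hitting identity, which is used in the Eyring–Kramers law of [19]. The proof in [8] relies on the sphere: it shows that the characteristic set $\{r=0\}$ is missed and that the boundary is crossed immediately everywhere else. A rough boundary has no normal vector with which to run this argument. We therefore ask:

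> *How much regularity of $\partial A$ is needed for the regularized capacities to converge?*

The obstruction is *grazing*, which means that the degenerate process touches $\overline A$ without entering $A$. Three lines of earlier work are relevant.

The first is elliptic theory, where the absence of grazing corresponds to stability of the Dirichlet problem in the sense of Keldysh. For the Laplacian it suffices that the boundary be locally a continuous graph; see [1].

The second concerns degenerate diffusions. The comparison of the exit times from a smooth domain and from its closure goes back to Stroock and Varadhan [17]. Földes and Herzog [6] call their equality interior regularity, and deduce it from regularity of all boundary points. For the underdamped process, smooth cylinders are treated in [13]. Balls are treated by Lee, Ramil and Seo [12], whose method is the model for [8]. Recently, Ramil and Rousset [16] handled general $C^{3,1}$ phase-space domains for second-order chains with variable coefficients. They classify the regular boundary points and show that the exit point is almost surely regular. These arguments examine the process started at individual boundary points.

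The third is the theory of Kakeya and Nikodym sets. Nikodym [20] found a planar set of positive measure in which every point lies on a line that meets the set nowhere else. The associated maximal operators lose a power of a logarithm on $L^2$ [3, 5], and Perron trees show that this loss is unavoidable [11].

Our results, in the bounded-domain setting with a smooth potential, are the following.

1. Hitting times, committors, equilibrium measures and capacities are stable as $\delta\downarrow0$ for Lipschitz domains. They are also stable for Hölder domains of any exponent in the coordinates $(\theta,p,a)$, where $a$ is the acceleration (Theorem 2.4).
2. The underlying non-grazing statement holds for chains of every order with constant noise coefficient. For the underdamped process it covers all Hölder domains in the usual phase space (Proposition 2.8).
3. Stability fails for some domains with continuous boundary, even with a modulus smaller than every negative power of $\log(1/t)$. The regularized capacities can then have no limit (Theorem 2.5).

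The main idea is to freeze the noise and vary the starting point. Each grazing starting point is then the tip of a cusp of non-grazing ones, and the direction of the cusp depends on the unknown contact time. The grazing points thus form a set of Nikodym type. For polynomial cusps, averaging over lengths with the measure $ds/s$ cancels the logarithmic loss, so this set is null. Much thinner cusps leave room for a Kakeya construction.

Section 2 states the results. Sections 2.1 and 2.2 prove stability, and Sections 2.3 and 2.4 give the counterexample. Section 3 concludes, and Appendix A contains two estimates on digit sets.

**Notation.** We write $\mathsf B(x,\rho)$ for an open ball, $|E|$ for Lebesgue measure and $\tau_E=\inf\{t\ge0:Z_t\in E\}$. A superscript $\delta$ refers to $Z^\delta$ and a star to the adjoint. The processes with different $\delta$ are driven by the same Brownian motions. Constants $C$ may change from line to line.

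## 2. Main Results

**Assumption 2.1 (Potential).** $U\in C^\infty(\mathbb R^d)$ and $e^{-U/\varepsilon}$ is integrable.

**Definition 2.2 (Admissible sets).** An open set $G$ in a Euclidean space has the *cusp property* if there is a countable set $\mathcal E$ of unit vectors such that every $x\in\partial G$ satisfies at least one of the following.

- (D) $\limsup_{\rho\downarrow0}|G\cap\mathsf B(x,\rho)|/|\mathsf B(x,\rho)|>0$.
- (C) There are $e\in\mathcal E$, $\beta\ge1$ and $s_0>0$ such that $\mathsf B(x+se,s^\beta)\subset G$ for $0<s<s_0$.

An open subset of phase space is *admissible* if it has the cusp property in the coordinates

$$(\theta,p,a),\qquad a=\gamma r-L^{-1}\nabla U(\theta).\tag{2.1}$$

Condition (D) is invariant under diffeomorphisms, so all Lipschitz domains are admissible. A set that is locally the subgraph of an $\alpha$-Hölder function in the coordinates (2.1) satisfies (C) with any $\beta>1/\alpha$.

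**Assumption 2.3 (Bounded-domain setup).** The killing set $\mathcal C\subset\mathbb R^{3d}$ is open and admissible, and its complement is bounded. We put $O=\mathbb R^{3d}\setminus\overline{\mathcal C}$ and $\zeta=\tau_{O^c}$.

The setting of [8] is recovered by taking for $\mathcal C$ the union of a small ball and the exterior of a large one. Changing $U$ far away affects only the normalization of $\pi$ and the paths after time $\zeta$. We therefore assume throughout that $U(\theta)=|\theta|^2$ for large $|\theta|$.

For a Borel set $E$ with $\overline E\subset O$, define on $O$ the committors

$$h^E_\delta(z)=\mathbb P^\delta_z(\tau_E<\zeta),\qquad h^{*,E}_\delta(z)=\mathbb P^{\delta,*}_z(\tau_E<\zeta).$$

As in [8, 12], the equilibrium measure and the capacity are given by

$$\int\Phi\,d\eta^E_\delta=\int_O h^{*,E}_\delta\,(-\mathcal L_\delta\Phi)\,d\pi\quad(\Phi\in C_c^\infty(O)),\qquad \operatorname{Cap}_\delta(E)=\eta^E_\delta(\partial E).\tag{2.2}$$

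Proposition 2.10 shows that (2.2) defines a finite positive measure on $\partial E$.

**Theorem 2.4 (Stability for admissible sets).** *Suppose Assumptions 2.1 and 2.3 hold. Let $A\neq\varnothing$ be admissible, with $\overline A\subset O$. Then the following hold as $\delta\downarrow0$.*

1. *For every starting point in $O\setminus\partial A$, almost surely $\tau_A=\tau_{\overline A}$, $\tau_A^\delta\to\tau_A$ and $\zeta^\delta\to\zeta$. The same is true for the adjoint.*
2. *$h^A_\delta\to h^A_0$ and $h^{*,A}_\delta\to h^{*,A}_0$, locally uniformly on $O\setminus\partial A$ and in $L^1(O,\pi)$.*
3. *$\eta^A_\delta\to\eta^A_0$ weakly, and $\operatorname{Cap}_\delta(A)\to\operatorname{Cap}_0(A)\in(0,\infty)$. Moreover,*
$$\int_{\partial A}\mathbb E_z[\zeta]\,\eta_0^A(dz)=\int_O h_0^{*,A}\,d\pi .$$

**Theorem 2.5 (A domain without a limiting capacity).** *Suppose Assumptions 2.1 and 2.3 hold. Let $A_0=\mathsf B((\theta_0,0,0),\rho)$, let $V$ be open with $\overline{A_0}\subset V\subset O$, and let $0<\nu<1/3$. There is an open set $A$, with $A_0\subset A$ and $\overline A\subset V$, that has the following properties.*

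1. *$A$ is homeomorphic to a ball. Near each boundary point, in either coordinate system, it is the subgraph of a function with modulus of continuity $C\exp(-(\log1/t)^\nu)$.*
2. *$\displaystyle\liminf_{\delta\downarrow0}\operatorname{Cap}_\delta(A)<\limsup_{\delta\downarrow0}\operatorname{Cap}_\delta(A)$.*
3. *$h_0^{*,A}<h_0^{*,\overline A}$ on a set of positive measure.*

**Remark 2.6 (Coordinates).** A Hölder domain in the variables $(\theta,p,r)$ is admissible if $U$ is quadratic, or if its graph directions have no $\theta$-component. In both cases (2.1) maps the axes of the cusps in each chart to parallel lines. For general $U$, we make no claim about other Hölder graphs in $(\theta,p,r)$.

### 2.1 Non-Grazing for Admissible Sets

We first show that Nikodym's phenomenon does not occur for polynomial cusps whose directions lie on a polynomial curve. The proof is a logarithmically weighted form of the Fourier-analytic $L^2$ argument for Kakeya maximal functions; compare [3, 5].

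**Lemma 2.7 (Sets accessible by cusps).** *Let $v:\mathbb R\to\mathbb R^n$ be a polynomial map, $I$ a compact interval, $\beta\ge1$ and $s_0>0$. Let $S\subset\mathbb R^n$ be measurable. Suppose that for each $x\in S$ there is $t\in I$ with*
$$S\cap\mathsf B(x+sv(t),s^\beta)=\varnothing\qquad(0<s<s_0).$$
*Then $|S|=0$.*

*Proof.* We may assume that $S$ is bounded. For $R\ge1$, put $w=e^{-2\beta R}$ and let $\varrho_w$ be a standard mollifier supported in $\mathsf B(0,w)$. Define

$$T_{R,t}f(x)=\frac1R\int_{e^{-2R}}^{e^{-R}}(f*\varrho_w)(x+sv(t))\,\frac{ds}s .$$

We claim that

$$\Big\|\sup_{t\in I}|T_{R,t}f|\Big\|_2\le C\beta\|f\|_2,\quad\text{with $C$ independent of $R$.}\tag{2.3}$$

Assume this for the moment. For $f\in C_c(\mathbb R^n)$, we have $\sup_{t\in I}|T_{R,t}f-f|\to0$ in $L^2$ as $R\to\infty$. By (2.3) and density, the same holds for $f=\mathbf 1_S$. For this $f$ the supremum equals $1$ on $S$ once $e^{-R}<s_0$. Hence $|S|=0$.

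We now prove (2.3). The Fourier multiplier of $T_{R,t}$ is $\widehat{\varrho_w}(\xi)\,\mathfrak m(\xi\cdot v(t))$, where

$$\mathfrak m(u)=\frac1R\int_{e^{-2R}}^{e^{-R}}e^{isu}\,\frac{ds}s .$$

Differentiation gives $|u\,\mathfrak m'(u)|\le2/R$. Boundedness of the sine integral gives $|\mathfrak m(u)-\mathfrak m(-u)|\le C/R$. Thus, for $uu'\ne0$,

$$|\mathfrak m(u)-\mathfrak m(u')|\le\frac CR\Big(\big|\log|u/u'|\big|+\mathbf 1_{\{uu'<0\}}\Big).$$

Let $P=\xi\cdot v$ be a nonzero polynomial and let $\kappa>0$. The set where $P(t)P(t+\kappa)<0$ has measure at most $\kappa\deg v$. For real $t$ and $y$,

$$\Big|\log\Big|\frac{t+\kappa+iy}{t+iy}\Big|\Big|\le\Big|\log\Big|1+\frac\kappa t\Big|\Big|,\qquad\int_{\mathbb R}\log^2\Big|1+\frac\kappa t\Big|\,dt=C\kappa .$$

Factoring $P$ over $\mathbb C$, we obtain

$$\int_{\mathbb R}|\mathfrak m(P(t+\kappa))-\mathfrak m(P(t))|^2\,dt\le C\kappa/R^2$$

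uniformly in $\xi$. This is trivially true also when $P\equiv0$. By Plancherel's theorem, $F(t,x)=T_{R,t}f(x)$ satisfies

$$\|F(\cdot+\kappa,\cdot)-F\|_{L^2(\mathbb R\times\mathbb R^n)}\le C\sqrt\kappa\,R^{-1}\|f\|_2 .\tag{2.4}$$

Let $F_l(t,x)$ be the mean of $F(\cdot,x)$ over $[t,t+2^{-l}]$. With $\kappa=2^{-l-1}$,

$$F_{l+1}(t,x)-F_l(t,x)=\frac1{2\kappa}\int_t^{t+\kappa}\big(F(u,x)-F(u+\kappa,x)\big)\,du .$$

The Cauchy–Schwarz inequality and (2.4) give $\|\sup_t|F_{l+1}-F_l|\|_2\le CR^{-1}\|f\|_2$.

On $I+[0,1]$ we have $\|F(t,\cdot)\|_2\le\|f\|_2$ and $\|\partial_tF(t,\cdot)\|_2\le Cw^{-1}\|f\|_2$. Using Cauchy–Schwarz again,

$$\Big\|\sup_I|F_0|\Big\|_2\le C\|f\|_2,\qquad\Big\|\sup_I|F-F_l|\Big\|_2\le C2^{-l/2}w^{-1}\|f\|_2 .$$

Take $l=\lceil6\beta R\rceil$, so that $2^{-l/2}\le w$. Adding the $l$ increments, each of norm at most $C\|f\|_2/R$, proves (2.3). ∎

We apply the lemma to the set of grazing starting points.

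**Proposition 2.8 (Non-grazing).** *Let $n\ge2$ and $\sigma>0$, and let $F:\mathbb R^{nd}\to\mathbb R^d$ be locally Lipschitz with linear growth. Let $X=(X^1,\dots,X^n)$ solve*
$$dX^i_t=\varsigma X^{i+1}_t\,dt\quad(i<n),\qquad dX_t^n=F(X_t)\,dt+\sigma\,dW_t .$$
*If $G\subset\mathbb R^{nd}$ has the cusp property, then $|\partial G|=0$. Moreover, from every starting point, almost surely every $t>0$ with $X_t\in\overline G$ is a limit of times at which $X$ lies in $G$.*

*Proof.* For a drift of linear growth, the law on a bounded time interval is equivalent to the law without drift [9, Corollary 3.5.16]. So we may take $F=0$. Then $X_t=e^{t\mathsf N}x+\Xi_t$, where $\mathsf N$ is nilpotent and the continuous Gaussian process $\Xi$ does not depend on the starting point $x$.

Fix a path $\Xi$ and a compact interval $I\subset[0,\infty)$. Let $S$ be the closed set of those $x$ whose trajectory meets $\partial G$ and avoids $G$ during $I$. For each $t\in I$, the set $S$ is disjoint from the affine image $e^{-t\mathsf N}(G-\Xi_t)$ of $G$.

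If the trajectory of $x\in S$ meets a point of type (D), then $x$ is not a density point of $S$. Such $x$ form a null set.

The points of type (C) are covered by countably many closed subsets of $\partial G$, on each of which $(e,\beta,s_0)$ is fixed. Suppose that the trajectory of $x\in S$ meets one such subset at time $t\in I$. Then $S$ misses

$$\mathsf B\big(x+s\,e^{-t\mathsf N}e,\ s^{\beta+1}\big)$$

for all small $s$, uniformly in $x$. Since $t\mapsto e^{-t\mathsf N}e$ is a polynomial, Lemma 2.7 shows that these $x$ also form a null set.

Thus $|S|=0$. The choice $I=\{0\}$ gives $|\partial G|=0$.

Now let $0<t_1<t_2$. By Fubini's theorem, from almost every starting point the event of meeting $\partial G$ and avoiding $G$ during $[0,t_2-t_1]$ has probability zero. The law of $X_{t_1}$ is a nondegenerate Gaussian. By the Markov property, the corresponding event on $[t_1,t_2]$ therefore has probability zero from every starting point. It remains to take the union over rational $t_1,t_2$. ∎

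In the coordinates (2.1), the degenerate forward and adjoint processes have this form with $n=3$. This gives stability of hitting times.

**Lemma 2.9 (Stability of hitting times).** *Let $G$ be admissible and $z\notin\partial G$. Start $Z$ at $z$ and $Z^\delta$ at $z'$. Almost surely $\tau_G=\tau_{\overline G}$, and both $\tau^\delta_G$ and $\tau^\delta_{\overline G}$ tend to $\tau_G$ as $(\delta,z')\to(0,z)$.*

*Moreover, $\mathbb E^\delta_z[\zeta]$ is bounded uniformly in $z$ and $\delta$, and $z\mapsto\mathbb E_z[\zeta]$ is continuous on $O$. The same statements hold for the adjoint.*

*Proof.* The equality $\tau_G=\tau_{\overline G}$ follows from Proposition 2.8. The drifts are globally Lipschitz, so Grönwall's lemma gives

$$\sup_{t\le T}|Z_t^\delta-Z_t|\le C_T\big(|z-z'|+\sqrt\delta\big)\tag{2.5}$$

with an almost surely finite $C_T$. Hence

$$\tau_{\overline G}\le\liminf\tau^\delta_{\overline G}\le\limsup\tau^\delta_G\le\tau_G .$$

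If $Z^\delta$ stays in the bounded set $O$ during $[i,i+1]$, the $r$-equation forces $|W^r_{i+1}-W^r_i|\le C$. So $\zeta^\delta$ has exponential tails, uniformly in $z$ and $\delta$. This gives the bound on the mean. Combined with the first part for $G=\mathcal C$, it also gives the continuity. ∎

### 2.2 Weak Equilibrium Measures and Capacity–Hitting Identities

For each fixed $\delta\ge0$, the measure and the identity require no regularity of the set. The argument is the classical last-exit construction; compare Chung [4].

**Proposition 2.10 (Equilibrium measure of a Borel set).** *Let $0\le\delta\le1$, and let $E$ be Borel with $\overline E\subset O$. Then (2.2) defines a finite positive measure on $\partial E$, and*

$$\int\mathbb E^\delta_z[\zeta]\,\eta^E_\delta(dz)=\int_Oh_\delta^{*,E}\,d\pi,\qquad\operatorname{Cap}_\delta(E)=\lim_{t\downarrow0}\frac1t\int_Oh^{*,E}_\delta(z)\,\mathbb P_z^\delta(\zeta\le t)\,\pi(dz).\tag{2.6}$$

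*Proof.* Let $P_t$ and $P_t^*$ be the semigroups killed at $\zeta$. Time reversal of the stationary process shows that they are adjoint in $L^2(O,\pi)$.

Write $h^*=h^{*,E}_\delta$ and $e_t=h^*-P_t^*h^*$. Then $e_t(z)$ is the probability that the killed adjoint path visits $E$, but not at or after time $t$. So $e_t\ge0$. For every bounded measurable $\Phi$,

$$\int_O\Phi\,\frac{e_t}t\,d\pi=\int_Oh^*\,\frac{\Phi-P_t\Phi}t\,d\pi.\tag{2.7}$$

On $\{\operatorname{dist}(\cdot,\partial E)\ge c\}$ we have $e_t=o(t)$ uniformly, because the event forces the path to move a distance $c$ by time $t$. For $\Phi\in C_c^\infty(O)$, Dynkin's formula shows that the right side of (2.7) tends to $\int h^*(-\mathcal L_\delta\Phi)\,d\pi$.

It follows that $t^{-1}e_t\pi$ converges to a finite positive measure on $\partial E$ that satisfies (2.2). The convergence holds against every bounded measurable function that is continuous near $\partial E$.

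The choice $\Phi=1$ gives the second formula in (2.6). For the first, take $\Phi(z)=\mathbb E_z^\delta[\zeta]$. This function is bounded and continuous on $O$, by Lemma 2.9 and, when $\delta>0$, by interior elliptic regularity. It satisfies $(\Phi-P_t\Phi)/t=\mathbb E^\delta_z[\zeta\wedge t]/t\to1$ boundedly on $O$. ∎

**Proof of Theorem 2.4.** Item 1 is contained in Lemma 2.9. Since $\overline A\subset O$, we have $\tau_A\ne\zeta$. Hence the indicators of $\{\tau_A^\delta<\zeta^\delta\}$ converge almost surely as $(\delta,z')\to(0,z)$, for every $z\in O\setminus\partial A$. This gives the locally uniform convergence in item 2. Convergence in $L^1$ follows because $|\partial A|=0$.

For $\Phi\in C_c^\infty(O)$ we have $\mathcal L_\delta\Phi\to\mathcal L_0\Phi$ uniformly. Thus (2.2) yields weak convergence of the measures on the compact set $\partial A$, and convergence of their masses. The identity in item 3 is (2.6). Its right side is at least $\pi(A)>0$, so the capacity is positive. ∎

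### 2.3 A Random Kakeya-Type Boundary

Where $p_1>0$, the pair $(\theta_1,p_1^2/2)$ moves along a $C^1$ curve whose slope is $a_1$. We therefore construct a random function $\varphi$ on the plane and compare it with the slope of a given curve. With high probability, $\varphi$ will come arbitrarily close to this slope along the curve without exceeding it.

The construction runs in generations. *Regular* generations use the dyadic form of the Perron tree [11]. Rare *special* generations will distinguish between two values of $\delta$. Random trees were used to build Kakeya-type sets, in a different way, in [2].

Let $D_n$ be the set of numbers $\xi=\sum_{i=1}^n\xi_i2^{-i}$ with $\xi_i\in\{0,1\}$. Put

$$\psi_n(\xi)=\sum_{i=1}^n\frac{n+1-i}n\,\xi_i2^{-i},\qquad\vartheta(\xi)=1+\sum_i\xi_i4^{-i}.$$

For a real Brownian motion $W$, a number $\sigma>0$ and $\iota\in\{0,1\}$, put

$$E_m^\iota(\sigma)=\{\sigma W_{\vartheta(\xi)}-\iota\xi:\xi\in D_m\}+[-4\cdot2^{-m},4\cdot2^{-m}].$$

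**Parameters.** Fix $b\in(0,1)$ with $\nu(3+2b)<1$. Fix an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, which is specified in Section 2.4. Let $N$ be a large integer.

For $j\ge1$, Lemma A.2 allows us to choose $m_j$ so that

$$2^{-m_j}\le(N+j)^{-4},\qquad\mathbb E|E^\iota_{m_j}(\sigma)|\le(N+j)^{-4}\quad\text{for }\iota\in\{0,1\},\ \sigma\in[\sigma_-,\sigma_+].\tag{2.8}$$

Next choose $\kappa_j\ge1$ so that, with probability at least $1-1/j$,

$$\text{the numbers }\sqrt{\kappa_j}\,\sigma_-W_{\vartheta(\xi)},\ \xi\in D_{m_j},\text{ are at least }4\cdot2^{-m_j}\text{ apart.}\tag{2.9}$$

The special generations are $k_1<k_2<\cdots$, and all other $k\ge0$ are regular. Set $n_k=\lceil(k+N)^{2+2b}\rceil$ and $M_0=w_0=1$. Define

$$
\begin{aligned}
&M_{k+1}=(k+N)^{1+b},&&w_{k+1}=2^{-12n_k}w_k&&\text{if $k$ is regular},\\
&M_{k+1}=(N+j)^2,&&w_{k+1}=2^{-m_j}\sqrt k\,\delta_j,\quad\delta_j=w_k^4&&\text{if }k=k_j .
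\end{aligned}
$$

We choose the $k_j$ successively, with $k_0=0$, so large that

$$k_j\ge k_{j-1}+(N+j)^2,\qquad\log k_j\ge\kappa_j+2^{m_j},\qquad\log(1/w_{k_j})\le24\sum_{i<k_j}n_i .$$

The last condition can be met because the earlier special generations contribute only a constant. Since $w_{k_j+1}\ge w_{k_j}^4$, we obtain for all $k$

$$\log(1/w_k)\le96\sum_{i<k}n_i\le C(k+N)^{3+2b},\qquad M_k\le(k+N)^{1+b}.\tag{2.10}$$

Finally, put

$$\Lambda_k=M_{k+1}/M_k,\qquad\lambda_k=w_k/n_k,\qquad\mu_k=3^{-k}/(2n_k),\qquad\rho_k=2^{-10n_k}w_k .$$

**Gates.** A *gate* $g$ of generation $k$ consists of a point $(x_g,y_g)$ and an interval of slopes $Q_g=[v_g,v_g+q_g]$. Its *box* and *core* are

$$R_g=\{|x-x_g|\le\tfrac14\lambda_k,\ |y-y_g|\le w_k\},\qquad R'_g=\{|x-x_g|\le\tfrac18\lambda_k,\ |y-y_g|\le w_k-\lambda_k\}.$$

The root has point $(0,0)$ and interval $[0,1]$. A gate with $q_g=0$ is a *trap* and has no children. Every other gate has two families of children.

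A family is specified by a finite pattern $P\subset\mathbb R^2$ and an interval $Q$. Take a Poisson process of shifts $s$ in the window $|s|\le w_k-2\lambda_k$, with intensity

$$\frac{\Lambda_k}{2w_{k+1}\,\#P}.$$

For each shift, place a child with interval $Q$ at every point of $(x_g,y_g+s)+P$. All random choices are independent. With $v=v_g$ and $q=q_g$, the families are as follows.

- **Regular $k$.** Choose a *cut* $c$ uniformly in the middle third of $Q_g$. The *lower* family has $P=\{0\}$ and $Q=[v,c]$. The *upper* family has $Q=[c,v+q]$ and, with $n=n_k$ and $\ell=2^nw_{k+1}/q$,
$$P=\{(\ell\xi,\ \ell c\xi-\ell q\psi_n(\xi)):\xi\in D_n\}.$$
- **Special $k=k_j$.** Put $\ell=k\delta_j$ and $\hat\ell=\sqrt k\,\delta_j=2^{m_j}w_{k+1}$. The two patterns are
$$P^\iota=\{(\ell\vartheta(\xi),\ v\ell\vartheta(\xi)+\iota\hat\ell\xi):\xi\in D_{m_j}\},\qquad\iota\in\{0,1\}.$$
The family $\iota=1$ keeps the interval $Q_g$. The family $\iota=0$ consists of traps with interval $\{v+q\}$.

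The intervals are nested along lines of descent. Except for traps, $3^{-k}\le q_g\le(2/3)^{k/2}$. For large $N$, all patterns lie in $[-\rho_k,\rho_k]^2$, and $w_{k+1}\le\rho_k\le\lambda_k/24$. Hence the boxes of all descendants of $g$ lie in $R_g'\cap\{|x-x_g|\le2\rho_k\}$.

**The function $\varphi$.** For a gate $g$ of generation $k$, let $\chi_g$ be a $C/\lambda_k$-Lipschitz function with $\mathbf 1_{R_g'}\le\chi_g\le\mathbf 1_{R_g}$. Define

$$\varphi=\sup\ \sum_{i=1}^k(v_{g_i}-v_{g_{i-1}})\chi_{g_i},$$

where the supremum runs over all finite lines of descent $g_0,\dots,g_k$ from the root. Since the boxes are nested,

$$\varphi\ge v_g\ \text{ on }R_g',\qquad0\le\varphi(x,y)\le\sup\{v_g:(x,y)\in R_g\},\tag{2.11}$$

where $\sup\varnothing=0$. In particular $\varphi=0$ for $|x|>\lambda_0$.

For every $k$, the values of $\varphi$ at two points at distance $t$ differ by at most $Ct/\lambda_k+C(2/3)^{k/2}$. By (2.10), for small $t$ we can take $k$ of order $(\log1/t)^{1/(3+2b)}$ with $\lambda_k\ge\sqrt t$. Thus every realization of $\varphi$ has modulus of continuity $C\exp(-(\log1/t)^\nu)$.

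**Gates along a curve.** A *test curve* is a $C^1$ function $Y$ on an interval around $0$ such that $|Y(0)|<1/2$, $0<Y'<1$, and $Y'$ is $\frac13$-Hölder. Fix a test curve, and take $N$ large in terms of it.

A gate of generation $k$ is *near* if $|Y(x_g)-y_g|\le w_k+\lambda_k$. It is *central* if $|Y(x_g)-y_g|\le w_k-3\lambda_k$. Three facts follow directly from $|Y'|\le1$ and the size of the patterns.

- (F1) The parent of a near gate is near.
- (F2) The window of a central gate contains every shift that would produce a near child.
- (F3) If $R_g$ contains a point within $\lambda_k/8$ of $(x,Y(x))$ in both coordinates, then $g$ is near and $|x-x_g|\le\lambda_k$.

We define *active* gates recursively, starting from the root. An active gate of a regular generation is *ambiguous* if $|Y'(x_g)-c|\le q_g/n_k$, and then it has no active children. Otherwise, its active children are the near children in the family whose interval contains $Y'(x_g)$. In a special generation, the active children are the near children in the family $\iota=1$.

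We say that the construction *fails* if some active gate $g$

- is ambiguous, or
- has a near child that is a trap, or
- has a near upper child although $Y'(x_g)<c$.

A gate is *threaded* if it and all its ancestors are active and central. Let $S_k$ be the number of threaded gates of generation $k$.

**Lemma 2.11 (Branching along a test curve).** *For large $N$, the following hold for every $k$.*

1. *If $g$ is an active gate of generation $k$ and $|x-x_g|\le\lambda_k$, then*
$$v_g+\mu_k\le Y'(x)\le v_g+q_g-\mu_k .$$
2. *Suppose that the construction does not fail. If $g$ is a gate of generation $k$ that is near but not active, and $|x-x_g|\le\lambda_k$, then $v_g+q_g\le Y'(x)-\mu_k$.*
3. *The expected number of active gates of generation $k$ is at most $2M_k$.*

*Furthermore, $\mathbb P(\text{failure})\to0$ and $\sup_k\mathbb P(S_k<M_k/2)\to0$ as $N\to\infty$.*

*Proof.* **Step 1: slopes.** Let $g$ have generation $i$. On $|x-x_g|\le3\rho_i$, the slope $Y'$ varies by at most $C\rho_i^{1/3}\le\mu_i$. If $g$ is active, regular and not ambiguous, then $Y'$ stays on one side of the cut there, at distance at least $\mu_i$. This interval contains $\{|x-x_{g'}|\le\lambda_k\}$ for every descendant $g'$ of generation $k>i$.

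Each endpoint of the interval of an active gate is either such a cut, or $0$, or $1$. This proves item 1.

For item 2, all ancestors of $g$ are near, by (F1). Consider the first non-active gate on the line from the root to $g$. In the absence of failure, it is a lower child of a non-ambiguous active gate at which $Y'$ exceeds the cut $c$. Since $Q_g\subset[0,c]$, item 2 follows.

**Step 2: first moments.** The mean number of near children in one family is at most $\Lambda_k(1+1/n_{k+1})$. Multiplying these bounds gives item 3.

Let $g$ be active of generation $k$, and put $s_0=Y(x_g)-y_g$. First let $k$ be regular, and put $n=n_k$ and $\omega=(Y'(x_g)-c)/q_g$. The variable $\omega$ lies in $[-1,1]$ and has density at most $3$. Over the pattern, $Y$ differs from its tangent at $x_g$ by at most $C\rho_k^{4/3}\le w_{k+1}$. So the upper child with shift $s$ and label $\xi$ can be near only if

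$$\big|s-s_0-2^nw_{k+1}(\omega\xi+\psi_n(\xi))\big|\le3w_{k+1}.\tag{2.12}$$

By Lemma A.1(2), the probability that $\omega<0$ and some upper child is near is at most $3\cdot\frac12\Lambda_k\cdot14/n$. The probability of ambiguity is at most $6/n$.

Now let $k=k_j$. By item 1, $Y$ differs over the pattern from the line of slope $v_g$ through $(x_g,Y(x_g))$ by at most $2q_g\ell\le w_{k+1}$. So a child can be near only if

$$|s-s_0+\iota2^{m_j}w_{k+1}\xi|\le3w_{k+1}.\tag{2.13}$$

In particular, the probability of a near trap is at most $3\Lambda_k2^{-m_j}$. Summing over all active gates gives

$$\mathbb P(\text{failure})\le2\sum_{k\text{ regular}}\frac{6M_k+21M_{k+1}}{n_k}+6\sum_j(N+j)^{-2}=O(N^{-b}).$$

**Step 3: second moments.** Condition on the generations up to $k$. The numbers of threaded children of distinct threaded gates are then independent. By (F2), each has mean between $\Lambda_k(1-6/n_k)(1-3/n_{k+1})$ and $\Lambda_k$.

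A single shift produces at most one active child in a lower family, and at most $7$ in a special family, by (2.13). In an upper family it produces at most $1+6/(\omega+1/n_k)$, where $\omega>0$, by (2.12) and Lemma A.1(1).

Apply the variance formula for Poisson sums and average over $\omega$. The second moment of each offspring number is then at most $\Lambda_k^2+V_k\Lambda_k$, where $V_k=C\log n_k$ for regular $k$ and $V_k=7$ for special $k$. Therefore

$$\mathbb E\big[(S_{k+1}/M_{k+1})^2\big]\le\mathbb E\big[(S_k/M_k)^2\big]+V_k/M_{k+1}.$$

Both $\sum_kV_k/M_{k+1}$ and $\sum_k1/n_k$ tend to $0$ as $N\to\infty$. Hence $\sup_k\mathbb E[(S_k/M_k-1)^2]\to0$, which proves the last assertion. ∎

### 2.4 Passage of the Regularized Process

The reflection $p\mapsto-p$ exchanges the forward and adjoint processes. It preserves $\pi$, $A_0$ and admissibility. It therefore suffices to prove Theorem 2.5 with the two processes interchanged. In this subsection, $\operatorname{Cap}_\delta$ is accordingly defined through the *forward* committor.

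Write $z=(\bar z,r_1)$ and $A_0=\{|r_1|<f(\bar z)\}$. Choose $z^\circ\in\partial A_0$ with $p_1^\circ>0$ and $r_1^\circ>0$. Let $f_1\ge0$ be a small smooth bump function, positive at $\bar z^\circ$ and supported near it. For $0<\alpha\le1$, put

$$A_\alpha=\{-f<r_1<f+\alpha f_1\},\qquad\Sigma_\alpha=(A_\alpha\setminus\overline{A_0})\cap\{\theta_1=\theta_1^\circ\}.$$

We arrange that $\overline{A_1}\subset V$, and that $p_1>0$ and $f>0$ on $\operatorname{supp}f_1$. Fix a continuity point $\alpha\in(0,1)$ of the monotone function $\alpha\mapsto\int h_0^{A_0\cup\Sigma_\alpha}d\pi$. Set

$$\Sigma=\Sigma_\alpha,\qquad K=\{\bar z\in\operatorname{supp}f_1,\ f\le r_1\le f+\alpha f_1\}.$$

The set $\Sigma$ is a small wall standing on the ball. Our domain will behave like $A_0$ along one sequence $\delta\downarrow0$, and like $A_0\cup\Sigma$ along another.

**Lemma 2.12 (The wall increases the capacity).** $\operatorname{Cap}_0(A_0\cup\Sigma)>\operatorname{Cap}_0(A_0)$.

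*Proof.* Consider the two-sided stationary process. Let $\mathcal T$ be the set of starting times $s$ of excursions in $O$ that avoid $A_0$ and visit $\Sigma$ after time $s+t_0$. Its points are more than $t_0$ apart. By stationarity, $\mathbb P(\mathcal T\cap[-t,0)\ne\varnothing)=c\,t$ for $t\le t_0$, where $c$ is the intensity of $\mathcal T$. By the second formula in (2.6) and the Markov property at time $0$, the difference of the two capacities is at least $c$.

It remains to show that $c>0$ for some $t_0>0$. The variable $r$ is directly controlled by the noise. Take a controlled path through a point of $\Sigma$ along which $r_1$ falls quickly from a large value and then rises quickly again. The other coordinates barely move. This path begins and ends outside $\overline O$, avoids $\overline{A_0}$, and crosses $\Sigma$ transversally because $p_1>0$.

Every continuous path uniformly close to it has an excursion that meets $\Sigma$ and avoids $A_0$. By the support theorem [18], such paths have positive probability. ∎

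Choose $c_0$ with $|a_1|<c_0$ on $K$, and choose $0<p_-<p_+$ with $p_-<p_1<p_+$ on $K$. Define

$$x=c_1(\theta_1-\theta_1^\circ),\qquad y=\frac{c_1}{2c_0}\Big(\frac{p_1^2}2+c_0(\theta_1-\theta_1^\circ)\Big),\qquad u=\frac{a_1+c_0}{2c_0},$$

with $c_1>0$ so small that $|y|<1/2$ on $K$. Along $Z$ we have $dx=c_1p_1\,dt$ and $dy=u\,dx$. The interval $[\sigma_-,\sigma_+]$ of Section 2.3 is taken to be the range of

$$\sigma(\bar p,\bar a)=\Big(\frac{\varepsilon c_1(\bar p^2+\bar a^2)}{2c_0^2\,\bar p}\Big)^{1/2},\qquad\bar p\in[p_-,p_+],\quad|\bar a|\le c_0 .$$

A *passage* is a compact time interval $J$ on which $p_-<p_1<p_+$ and $0<u<1$, and whose interior contains a visit of $Z$ to $K\cap\{x=0\}$. During a passage, $(x_t,y_t)$ traces a test curve with slope $u_t$.

The next proposition is the central step. Put $\delta_j'=\kappa_j\delta_j$, and write $x^\delta,y^\delta,u^\delta$ for the coordinates of $Z^\delta$.

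**Proposition 2.13 (Two sequences of regularizations).** *Fix the starting point and the path $W^r$, and let $J$ be a passage of $Z$. Let $\mathbb P$ refer to $W^\theta$, $W^p$ and the independent gates. Then*

$$\lim_{N\to\infty}\limsup_{j\to\infty}\mathbb P\Big(u_t^{\delta_j}\le\varphi(x_t^{\delta_j},y_t^{\delta_j})\text{ for some }t\in J\Big)=0,$$

$$\lim_{N\to\infty}\limsup_{j\to\infty}\mathbb P\Big(u_t^{\delta'_j}\ge\varphi(x_t^{\delta'_j},y_t^{\delta'_j})\text{ for all }t\in J\Big)=0.$$

*Proof.* Fix a large $N$ and let $j\to\infty$. Write $k=k_j$, $m=m_j$ and $\delta=\kappa\delta_j$, where $\kappa\in\{1,\kappa_j\}$. Recall that $\kappa\le\log k$ and $2^m\le\log k$. Also, $\delta^{1/3}$ is both $o(\lambda_k)$ and $o(\mu_k)$.

By (2.5), with probability tending to one, $Z^\delta$ and $Z$ differ on $J$ by at most $\delta^{1/3}$, and so do their coordinates $x,y,u$. All events below are intersected with this event.

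**Step 1: the curve near a gate.** Condition on the generations up to $k$, and let $g$ be an active gate of generation $k$. Let $\tau$ be the first time in $J$ at which $x^\delta=x_g$. Put $\bar p=p^\delta_{1,\tau}$, $\bar a=c_0(2v_g-1)$ and $\sigma=\sigma(\bar p,\bar a)$. For $t\ge0$ with $\tau+\ell t\in J$, define

$$\hat x_t=\frac{x^\delta_{\tau+\ell t}-x_g}\ell,\qquad\hat y_t=\frac{y^\delta_{\tau+\ell t}-y^\delta_\tau-v_g\ell\hat x_t}{\hat\ell}.$$

Let $\widetilde W^\theta_t$ and $\widetilde W^p_t$ be the first components of $\ell^{-1/2}(W^\theta_{\tau+\ell t}-W^\theta_\tau)$ and $\ell^{-1/2}(W^p_{\tau+\ell t}-W^p_\tau)$. They form a planar Brownian motion $\widetilde W$ independent of the past. The variable

$$\Gamma=\sup_{0\le s<t}\frac{|\widetilde W_t-\widetilde W_s|}{(t-s)^{1/3}(1+t)^{1/3}}$$

is almost surely finite, so it has Gaussian tails by Fernique's theorem [7]. Hence $\Gamma\le k^{1/20}$ outside an event of probability $O(k^{-3})$. Assume this bound.

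Since $\delta\ell=\kappa\hat\ell^2$ and $\hat\ell/\ell=k^{-1/2}$, equation (1.1) gives

$$\hat x_t=c_1\int_0^t\big(p^\delta_{1,\tau+\ell s}+O(\delta)\big)\,ds+c_1\sqrt{2\varepsilon\kappa/k}\;\widetilde W^\theta_t\ \ge\ \tfrac12c_1p_-t-1 .$$

So $\hat x_t>2$ for $t>T:=6/(c_1p_-)$.

For $t\le T$, the velocity $p_1^\delta$ stays within $O(\ell)$ of $\bar p$. By Lemma 2.11(1), $a_1^\delta$ stays within $O(q_g+\delta^{1/3})$ of $\bar a$. The function $y-v_gx$ equals $\frac{c_1}{2c_0}(\frac12p_1^2-\bar a\theta_1)$ up to an additive constant. In its increment the leading drift terms $\bar p\bar a$ cancel. We obtain

$$\hat x_t=c_1\bar p\,t+O(k^{-2/5}),\qquad\hat y_t=\frac{c_1\sqrt{2\varepsilon\kappa}}{2c_0}\big(\bar p\,\widetilde W^p_t-\bar a\,\widetilde W_t^\theta\big)+O\big(\sqrt k\,(q_g+\delta^{1/3}+\ell)\big).$$

The last error is $O(1/k)$. The main term of $\hat y_t$ equals $\sqrt\kappa\,\sigma W_{c_1\bar pt}$, where $W$ is a standard Brownian motion independent of the past. The $\frac13$-Hölder seminorm of $W$ on $[0,3]$ is $O(k^{1/20})$. Therefore, for large $j$,

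$$\big|\hat y_t-\sqrt\kappa\,\sigma W_{\hat x_t}\big|\le C\sqrt\kappa\,k^{-1/12}\le2^{-m}\qquad\text{whenever }\hat x_t\in[0,2].\tag{2.14}$$

Put $s_1=y^\delta_\tau-y_g$.

**Step 2: the case $\kappa=1$.** The boxes of the children of $g$ lie in $\{\ell/2\le x-x_g\le2\ell\}$. Suppose that the regularized curve meets the box of the child with family $\iota$, shift $s$ and label $\xi$. At that time,

$$|\hat x_t-\vartheta(\xi)|\le k^{-1/2},\qquad|s_1-s+\hat\ell(\hat y_t-\iota\xi)|\le2w_{k+1}.$$

By (2.14) and the Hölder bound on $W$, we get $s\in s_1+\hat\ell E^\iota_m(\sigma)$. The Poisson process of shifts is independent of this set, and its mean number of points there is at most $\frac12\Lambda_k|E_m^\iota(\sigma)|$.

By (2.8) and Lemma 2.11(3), the probability that the curve meets the box of a child of some active gate of generation $k$ is at most

$$2M_k\big(\Lambda_k(N+j)^{-4}+O(k^{-3})\big)=2(N+j)^{-2}+o(1).$$

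Suppose that this does not happen and that the construction does not fail. Let $t\in J$ and $(x^\delta_t,y^\delta_t)\in R_{g'}$. If $g'$ has generation at most $k$, then it is near, by (F3). Otherwise its ancestor of generation $k$ is near but not active. In both cases, Lemma 2.11(1)–(2) gives $v_{g'}\le u_t-\mu_k$.

By (2.11), we conclude that $\varphi(x_t^\delta,y_t^\delta)<u^\delta_t$ throughout $J$. The first assertion follows because $\mathbb P(\text{failure})\to0$ as $N\to\infty$.

**Step 3: the case $\kappa=\kappa_j$.** Call a threaded gate of generation $k$ *spread* if $\Gamma\le k^{1/20}$ and its Brownian motion $W$ satisfies (2.9). The expected number of threaded gates that are not spread is at most $2M_k(1/j+O(k^{-3}))$. By Markov's inequality, there are at least $M_k/4$ spread gates, outside an event of probability $\mathbb P(S_k<M_k/2)+o(1)$.

At a spread gate, the curve crosses each of the $2^m$ lines $\hat x=\vartheta(\xi)$. Take the first crossing of each. By (2.9) and (2.14), the corresponding values of $\hat\ell\hat y$ are at least $2w_{k+1}$ apart. The crossing point with label $\xi$ lies in the core of the trap with shift $s$ and label $\xi$ whenever

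$$|s-s_1-\hat\ell\hat y|\le w_{k+1}-\lambda_{k+1}.$$

These conditions define $2^m$ disjoint intervals of shifts, each of length at least $w_{k+1}$. They lie in the Poisson window, because $|s_1|\le w_k-3\lambda_k+2\delta^{1/3}$ and $\hat\ell|\hat y|+w_{k+1}=o(\lambda_k)$. Together they contain at least $\Lambda_k/2$ Poisson points on average.

The Poisson processes of different gates are independent of each other and of the paths. So, given at least $M_k/4$ spread gates, the probability that the curve meets the core of none of their traps is at most

$$\exp(-\Lambda_kM_k/8)=\exp(-(N+j)^2/8)\to0 .$$

When the curve is in the core of a trap of the active gate $g$, (2.11) and Lemma 2.11(1) give

$$\varphi(x^\delta_t,y_t^\delta)\ge v_g+q_g\ge u_t+\mu_k>u_t^\delta .$$

The second assertion now follows from the last statement of Lemma 2.11. ∎

**Proof of Theorem 2.5.** Define the random open set

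$$A=A_0\cup\big(A_\alpha\cap\{u<\varphi(x,y)\}\big).$$

The coordinates $x,y$ do not involve $r_1$, and $u$ is increasing in $r_1$. Thus $A=\{-f<r_1<F\}$, where

$$F=\max\Big\{f,\ \min\big\{f+\alpha f_1,\ \gamma^{-1}\big(c_0(2\varphi(x,y)-1)+L^{-1}\partial_1U\big)\big\}\Big\}.$$

We have $F=f$ outside $\operatorname{supp}f_1$, and near that support $F$ has the modulus of continuity of $\varphi$. The change of variables (2.1) takes the $r_1$-direction to the $a_1$-direction. This proves item 1 for every realization. Note also that

$$A\setminus A_0\subset K\cap\{|x|\le\lambda_0\},\qquad\lambda_0\to0\ \text{ as }N\to\infty.\tag{2.15}$$

For every $\alpha'>\alpha$ we have $K\cap\{x=0\}\subset\overline{A_0}\cup\Sigma_{\alpha'}$. Use the choice of $\alpha$, and Lemma 2.9 for $A_0$. From almost every starting point in $O$, one of the following then occurs almost surely before $\zeta$:

- (a) $Z$ enters $A_0$;
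- (b) $Z$ avoids $\overline{A_0}$ and visits $\Sigma$;
- (c) $Z$ avoids $\overline{A_0}\cup(K\cap\{x=0\})$.

Recall that $\zeta^\delta\to\zeta$. In case (a), $Z^\delta$ enters $A$ before $\zeta^\delta$ for small $\delta$. In case (c) it does not, for large $N$ and small $\delta$, by (2.15).

In case (b), the visits to $K\cap\{x=0\}$ are transversal, so there are finitely many before $\zeta$. Surround them by short passages that end before $\zeta$. For large $N$ and small $\delta$, the process $Z^\delta$ can be in $A$ before $\zeta^\delta$ only during these passages, and only when $u^\delta<\varphi(x^\delta,y^\delta)$. Conversely, during a short passage through $\Sigma$ it stays in $A_\alpha$, so there this inequality does place it in $A$.

Apply Proposition 2.13 to these passages, and integrate over $W^r$ and the starting point. Put

$$\Delta_j=\big\|h^A_{\delta_j}-h_0^{A_0}\big\|_{L^1(O,\pi)}+\big\|h^A_{\delta'_j}-h_0^{A_0\cup\Sigma}\big\|_{L^1(O,\pi)} .$$

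The reverse Fatou lemma and dominated convergence give

$$\lim_{N\to\infty}\limsup_{j\to\infty}\mathbb E[\Delta_j]=0 .$$

By Fatou's lemma, we can choose $N$ and a realization of the gates for which $\liminf_j\Delta_j$ is as small as we wish.

Take in (2.2) a fixed $\Phi$ equal to $1$ near $\overline{A_1}$. Then

$$\big|\operatorname{Cap}_{\delta_j}(A)-\operatorname{Cap}_0(A_0)\big|+\big|\operatorname{Cap}_{\delta'_j}(A)-\operatorname{Cap}_0(A_0\cup\Sigma)\big|\le C(\Delta_j+\delta_j'),$$

with $C$ independent of $N$ and of the gates. Together with Lemma 2.12, this proves item 2.

Finally, (2.5) and $\zeta^\delta\to\zeta$ imply

$$h_0^A\le\liminf_{\delta\downarrow0}h_\delta^A\le\limsup_{\delta\downarrow0}h^A_\delta\le h_0^{\overline A}\qquad\text{on }O.$$

If the two outer functions agreed almost everywhere, the capacities would converge by (2.2). This proves item 3. ∎

## 3. Conclusion

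In the bounded-domain setting, the regularization procedure of [8] is valid for all admissible sets. These include Lipschitz domains, and Hölder domains of every exponent in position–velocity–acceleration coordinates. The proof needs neither heat-kernel bounds nor an analysis of characteristic points.

Some quantitative regularity is nevertheless necessary, in contrast with the elliptic case. The degenerate process can graze a continuous graph with positive probability, and the regularized capacities can oscillate.

On the scale of moduli $C\exp(-c(\log1/t)^\nu)$ in the coordinates (2.1), stability holds for $\nu=1$ and can fail for every $\nu<1/3$. We do not settle the range $1/3\le\nu<1$.

## Appendix A. Two Estimates on Digit Sets

The first lemma records the two standard properties of the dyadic Perron tree; compare [11]. Its projections are separated on one side of a fixed direction and compressed on the other.

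**Lemma A.1.** *Let $\Pi_\omega=\{\omega\xi+\psi_n(\xi):\xi\in D_n\}$.*

1. *If $\omega\ge0$, distinct $\xi$ give values at least $(\omega+1/n)2^{-n}$ apart.*
2. $\displaystyle\int_{-1}^0\big|\Pi_\omega+[-3\cdot2^{-n},3\cdot2^{-n}]\big|\,d\omega\le14/n$.

*Proof.* Put $d_i=\omega+(n+1-i)/n$, so that $\omega\xi+\psi_n(\xi)=\sum_id_i\xi_i2^{-i}$.

For $\omega\ge0$, the $d_i$ are positive and decreasing. If two labels first differ at digit $i$, their values differ by at least

$$d_i\Big(2^{-i}-\sum_{l=i+1}^n2^{-l}\Big)=d_i2^{-n}\ge(\omega+1/n)2^{-n}.$$

For item 2, divide $[-1,0]$ into the $n$ intervals on which $0\le d_i\le1/n$, for $i=1,\dots,n$. On the $i$-th interval, $-(l-i)/n\le d_l\le0$ for $l>i$. So the digits after the $i$-th contribute a number in $[-2^{1-i}/n,0]$. The thickened set is therefore covered by $2^i$ intervals of total length at most $2/n+6\cdot2^{i-n}$. Averaging over $i$ gives the bound. ∎

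The second lemma adapts Lévy's proof that planar Brownian motion has zero area [14, Theorem 2.24]. For related exceptional sets of the heat equation, see Kaufman and Wu [10].

**Lemma A.2.** *For $\iota\in\{0,1\}$, we have $\mathbb E|E^\iota_m(\sigma)|\to0$ as $m\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*

*Proof.* Consider the compact set

$$\mathcal R=\Big\{\sigma W\Big(\sum_{i\ge1}\xi_i4^{-i}\Big)-\iota\sum_{i\ge1}\xi_i2^{-i}:\ \xi_i\in\{0,1\}\Big\}.$$

Split it as $\mathcal R_0\cup\mathcal R_1$ according to the first digit. By scaling, $\mathbb E|\mathcal R_0|=\mathbb E|\mathcal R_1|=\frac12\mathbb E|\mathcal R|<\infty$. Hence $\mathbb E|\mathcal R_0\cap\mathcal R_1|=0$.

The set $\mathcal R_0$ depends only on $W$ up to time $1/12$. The set $\mathcal R'=\mathcal R_1-\sigma W(1/4)$ depends only on the increments after time $1/4$. The increment $W(1/4)-W(1/12)$ is independent of these two parts of the path and has an everywhere positive density. Therefore, almost surely,

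$$|\mathcal R_0|\,|\mathcal R'|=\int_{\mathbb R}|\mathcal R_0\cap(\mathcal R'+s)|\,ds=0 .$$

By independence, $\mathbb E|\mathcal R|=0$.

The expected measure of the closed $4\cdot2^{-m}$-neighborhood of $\mathcal R$ bounds $\mathbb E|E^\iota_m(\sigma)|$. It is upper semicontinuous in $\sigma$ and decreases to $0$ as $m\to\infty$. Dini's theorem gives uniform convergence. ∎
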